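\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,pifont}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}_1}
\newcommand{\av}{\mathbf{a}_2}
\newcommand{\bv}{\mathbf{b}_1}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lo}{\mathbf{L}}
\newcommand{\Up}{\mathbf{U}}
\newcommand{\ETB}{\mathbf{ETB}}
\newcommand{\IBP}{\mathbf{IBP}}
\newcommand{\cOne}{\text{\ding{172}}}
\newcommand{\cTwo}{\text{\ding{173}}}

\title{Expected Tight Bounds, One ReLU at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust training needs cheap estimates of the range of a network over a box of
inputs. For an Affine-ReLU-Affine block, the expected tight bounds (ETB) of
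Alsubaihi et al.\ discard the units that never fire and treat all the others as
linear. Their main theorem says that ETB enclose the true bounds in
expectation, given Gaussian weights, a large input dimension, and an assumption
relating the true bounds to the output variance. In this paper, we give a short,
self-contained proof: when a unit's outgoing weight has a random sign, removing
its ReLU cannot decrease the expected maximum of the block. The proof computes
no moments and takes no limits. It holds in every dimension, for every first
layer, and without the variance assumption. We also show that the companion
comparison with interval bound propagation (IBP) is false as stated, and we
prove a corrected version.
\end{abstract}

\section{Introduction}

A network is robust at an input if no small perturbation of that input changes
its prediction. Deciding this exactly is expensive \citep{katz}, so robust
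training often relies on interval bound propagation (IBP)
\citep{mirman,gowal}, which is fast but ignores cancellations between hidden
units. \citet{etb} recover these cancellations by replacing an
Affine-ReLU-Affine block with a single affine map. The resulting expected tight
bounds (ETB) can miss part of the range of a particular network. They are
justified by the main theorem of that paper (its Theorem~1), which says that
they enclose the true bounds on average over the weights. The argument given
there, the only one we know of, goes through a central limit theorem, moments
of rectified Gaussians, and Stirling's formula. Our approach comes instead from
the contraction principle for Rademacher averages
\citep[Theorem~4.12]{lt}, and we borrow its method of treating one random sign
at a time \citep[see also][]{meir,maurer}.

We observe that the block and its affine replacement are the same weighted sum,
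with and without ReLUs. Removing the ReLUs one by one reduces the main theorem
to an inequality between four maxima, which has a two-case proof. This gives
the theorem in full, under weaker hypotheses (Theorem~\ref{thm:superset}).
Separately, we revisit the comparison with IBP in Theorem~2 of \citet{etb}. We
give a counterexample to its statement, repair its hypothesis
(Theorem~\ref{thm:ibp}), and confirm the intended conclusion for Gaussian
networks (Proposition~\ref{prop:gauss}). The proof of
Theorem~\ref{thm:superset} uses none of these additional results.

\section{Methodology}

\subsection{Interval Bound Propagation (IBP)}

Write $t^+=\max(t,0)$; this operation and $|\cdot|$ act entrywise. Let
$\A\in\mathbb{R}^{k\times n}$, $\bv\in\mathbb{R}^k$,
$\av=(w_1,\dots,w_k)^\top$, $b_2\in\mathbb{R}$, and $\epsilon>0$. The block and
its input box are
\[
  g(\xt)=\av^\top(\A\xt+\bv)^+ + b_2,
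  \qquad \xt\in B=[\x-\epsilon\one_n,\ \x+\epsilon\one_n].
\]
The true bounds $\Lo_g,\Up_g$ are the minimum and maximum of $g$ on $B$. The
entrywise minimum and maximum of the first layer are
\[
  \Lo_1,\Up_1=\A\x+\bv\mp\epsilon|\A|\one_n.
\]
IBP bounds the second layer over the whole box $[\Lo_1^+,\Up_1^+]$. Writing
$W=\Up-\Lo$ for the width of an output interval, this gives
\begin{equation}\label{eq:wibp}
  W_{\IBP}=|\av|^\top(\Up_1^+-\Lo_1^+).
\end{equation}

\subsection{Expected Tight Bounds (ETB)}

Let $\M$ be the diagonal matrix with $\M_{ii}=1$ if $(\Up_1)_i\ge0$ and
$\M_{ii}=0$ otherwise. The bounds $\Lo_{\ETB},\Up_{\ETB}$ are the minimum and
maximum on $B$ of the affine map $\tilde g(\xt)=\av^\top\M(\A\xt+\bv)+b_2$:
\begin{equation}\label{eq:etb}
  \Lo_{\ETB},\Up_{\ETB}=\tilde g(\x)\mp\epsilon\,|\av^\top\M\A|\one_n.
\end{equation}
Note that $\M$ does not depend on $\av$. We can therefore freeze the first layer
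and use only the signs of the second.

\begin{theorem}[Supersets in Expectation]\label{thm:superset}
Let the entries of $\av$ be independent, integrable, and symmetric about zero.
For all $n,k\ge1$ and all fixed $\A,\bv,b_2$,
\[
  \E[\Lo_{\ETB}]\le\E[\Lo_g]
  \quad\text{and}\quad
  \E[\Up_g]\le\E[\Up_{\ETB}].
\]
The same holds if $(\A,\bv,b_2)$ is random, integrable, and independent of
$\av$.
\end{theorem}

Taking $\A$ and $\av$ to have independent centered Gaussian entries gives
Theorem~1 of \citet{etb}, with neither their Assumption~1 nor their requirement
that $n$ be large. Like that theorem, ours concerns one block on average and does
not certify an individual trained network.

We turn next to tightness. Theorem~2 of \citet{etb} asserts that
$\E_{\av}[W_{\IBP}-W_{\ETB}]\ge0$ for
$\av\sim\mathcal N(\mathbf 0,\sigma_2^2\mathbf I)$ whenever
\begin{equation}\label{eq:cond}
  \frac{x_j\one_k^\top\A(:,j)}{\sqrt{2\pi}}+\frac{\beta}{n}
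  \ \ge\ \epsilon\Big(\|\A(:,j)\|_2-\frac{\|\A(:,j)\|_1}{\sqrt{2\pi}}\Big)
  \qquad\text{for all } j,
\end{equation}
where $\beta=\frac12\one_k^\top\bv$. This is false (Appendix~\ref{app:failure}).
Raising the bias of a unit that always fires helps to satisfy \eqref{eq:cond}
but changes neither width. The following version discounts that excess bias.

\begin{theorem}[Corrected Comparison with IBP]\label{thm:ibp}
Fix $\A,\bv$, let $\av\sim\mathcal N(\mathbf 0,\sigma_2^2\mathbf I)$, and put
$\mu=\sigma_2\sqrt{2/\pi}$. Then
\begin{equation}\label{eq:widths}
  \E_{\av}[W_{\IBP}]=\mu\,\one_k^\top(\Up_1^+-\Lo_1^+),\qquad
  \E_{\av}[W_{\ETB}]=2\mu\epsilon\sum_{j=1}^n\|\M\A(:,j)\|_2.
\end{equation}
In particular, $\E_{\av}[W_{\IBP}-W_{\ETB}]\ge0$ if \eqref{eq:cond} holds with
$\beta=\one_k^\top(\bv-\Lo_1^+)/\sqrt{2\pi}$.
\end{theorem}

Equation~\eqref{eq:widths} decides the comparison for any given first layer.
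Condition~\eqref{eq:cond} was meant to cover wide Gaussian layers, and for these
we can average directly.

\begin{proposition}\label{prop:gauss}
Let $\A$ have i.i.d.\ $\mathcal N(0,\sigma_1^2)$ entries, let
$\av\sim\mathcal N(\mathbf 0,\sigma_2^2\mathbf I)$, and let $\bv$ have the same
law as $-\bv$, all three being independent. Then
\[
  \E[W_{\ETB}]\le\sqrt{2\pi/k}\;\E[W_{\IBP}]
  \quad\text{and}\quad
  \E[W_{\ETB}]\le2\,\E[W_g].
\]
\end{proposition}

Thus, in expectation, ETB are tighter than IBP as soon as $k\ge7$, and they are
never more than twice as wide as the true bounds. The expected IBP width used
here is known from \citet{shi}, and \citet{mao} show that IBP loses tightness
polynomially in the width for random linear networks. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Comparison of Proofs}

\citet{etb} estimate the two sides of their theorem separately. On one side,
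they assume that the expected true bounds lie within $m$ standard deviations of
the mean output. They approximate that deviation using Lyapunov's central limit
theorem, a covariance computation, and the second moment of a rectified
Gaussian. On the other side, they estimate ETB using folded Gaussian and chi
means and Stirling's formula. They then compare growth rates in $n$, a step that
also requires control of $m$ (Appendix~\ref{app:m}). Our proof compares the two
sides directly, so all of these steps disappear.

The closest earlier result is the scalar contraction inequality
\citep{lt,meir}: for a bounded set $T\subset\mathbb{R}^k$, a $1$-Lipschitz
function $\phi$, and independent uniform signs $s_i$,
\[
  \E\sup_{t\in T}\sum_i s_i\phi(t_i)\le\E\sup_{t\in T}\sum_i s_it_i.
\]
After the rewriting in Equation~\eqref{eq:same} below and conditioning on
$|\av|$, Theorem~\ref{thm:superset} is the case $\phi(t)=t^+$. Our contribution
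is this connection; the inequality itself is classical. We do not invoke it,
because the case we need is quicker to prove directly. The usual proof maximizes
over pairs of points, applies the Lipschitz bound, and exchanges the points to
remove an absolute value. For a ReLU, it suffices to ask whether the unit is on
or off at the maximum.

\appendix
\setcounter{theorem}{0}
\setcounter{proposition}{0}

\section{Comments on the Original Assumptions}

\subsection{Failure Example for the Comparison with IBP}\label{app:failure}

Take $n=1$, $k=8$, $\x=0$, $\epsilon=1$, $\sigma_2>0$, and
\[
  \A=(1,1,1,1,1,1,1,0)^\top,\qquad \bv=(0,-2,-2,-2,-2,-2,-2,12)^\top.
\]
With $\beta=\frac12\one_k^\top\bv=0$, the left side of \eqref{eq:cond} is zero.
The right side is $\sqrt7-7/\sqrt{2\pi}$, which is negative since $7>2\pi$. So
the original hypothesis holds. Before the ReLU, the first unit ranges over
$[-1,1]$, the next six range over $[-3,-1]$, and the last is constant. Hence
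$W_{\IBP}=|w_1|$ and $W_{\ETB}=2|w_1|$, and
$\E_{\av}[W_{\IBP}-W_{\ETB}]=-\mu<0$.

\subsection{The Constant in the Variance Assumption}\label{app:m}

Assumption~1 of \citet{etb} implies
$\E[W_g]\le2m\sqrt{\mathrm{Var}[g(\xt)]}$, where the variance is over the
Gaussian weights and a uniform $\xt\in B$. Take $\x=\mathbf 0$, $\bv=\mathbf 0$,
$b_2=0$, and $\sigma_1,\sigma_2>0$. Each pre-activation is symmetric with second
moment $\sigma_1^2n\epsilon^2/3$, so
$\mathrm{Var}[g(\xt)]=\sigma_1^2\sigma_2^2\epsilon^2kn/6$. On the other hand,
Equation~\eqref{eq:lower} below and
$\|\A(:,j)\|_2\ge\|\A(:,j)\|_1/\sqrt k$ give
$\E[W_g]\ge\frac2\pi\sigma_1\sigma_2\epsilon n\sqrt k$. The assumption therefore
forces $m\ge\sqrt{6n}/\pi$.

The original proof ends by comparing a term of order $n$ with $m$ times a term
of order $\sqrt n$. Since $m$ must grow at least like $\sqrt n$, these orders
alone do not decide the comparison. Theorem~\ref{thm:superset} shows that the
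conclusion is nevertheless correct.

\section{Proofs}\label{app:proofs}

\begin{theorem}[Supersets in Expectation]
Let the entries of $\av$ be independent, integrable, and symmetric about zero.
Let $(\A,\bv,b_2)$ be fixed, or integrable and independent of $\av$. Then
$\E[\Lo_{\ETB}]\le\E[\Lo_g]$ and $\E[\Up_g]\le\E[\Up_{\ETB}]$.
\end{theorem}

\begin{proof}
Fix $\A,\bv,b_2$, write $U[f]$ for the maximum of $f$ on $B$, and let $y_i(\xt)$
be the $i$th entry of $\M(\A\xt+\bv)$. A unit with $\M_{ii}=0$ has a negative
pre-activation throughout $B$, so on $B$ we have
\begin{equation}\label{eq:same}
  g=b_2+\sum_{i=1}^k w_i\,y_i^+,\qquad
  \tilde g=b_2+\sum_{i=1}^k w_i\,y_i.
\end{equation}
Pass from $g$ to $\tilde g$ by replacing $y_i^+$ with $y_i$, one index at a
time. We show that no replacement decreases the expected maximum.

At step $i$, condition on $|w_i|$ and on all the other weights. This fixes the
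function $h=|w_i|y_i$ and the sum $F$ of all the other terms, while the sign of
$w_i$ remains a fair coin (if $w_i=0$, nothing changes). So it suffices to show
\begin{equation}\label{eq:key}
  U[F+h^+]+U[F-h^+]\ \le\ U[F+h]+U[F-h].
\end{equation}
Since $F+h^+=\max(F+h,F)$, the first term equals $U[F+h]$ or $U[F]$. In the
first case, \eqref{eq:key} follows from $F-h^+\le F-h$. In the second case, its
left side is
\[
  U[F]+U[F-h^+]\ \overset{\cOne}{\le}\ 2U[F]
  \ \overset{\cTwo}{\le}\ U[F+h]+U[F-h],
\]
where $\cOne$ uses $h^+\ge0$ and $\cTwo$ uses $2F=(F+h)+(F-h)$. This proves
$\E[\Up_g]\le\E[\Up_{\ETB}]$. Applying it to $(-\av,-b_2)$, which negates $g$
and $\tilde g$, gives the inequality for the lower bounds.

Finally, all the maxima above are at most $|b_2|+\sum_i|w_i|\,U[|y_i|]$ in
absolute value. This is integrable in both the fixed and the random case, so the
random case follows by averaging over $(\A,\bv,b_2)$.
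\end{proof}

\begin{theorem}[Corrected Comparison with IBP]
For fixed $\A,\bv$ and $\av\sim\mathcal N(\mathbf 0,\sigma_2^2\mathbf I)$, the
expected widths are given by \eqref{eq:widths}. If \eqref{eq:cond} holds with
$\beta=\one_k^\top(\bv-\Lo_1^+)/\sqrt{2\pi}$, then
$\E_{\av}[W_{\IBP}-W_{\ETB}]\ge0$.
\end{theorem}

\begin{proof}
For every fixed $\mathbf v\in\mathbb{R}^k$, the variable $\av^\top\mathbf v$ is
a centered Gaussian, and $\E|\av^\top\mathbf v|=\mu\|\mathbf v\|_2$. Applying
this to each term of \eqref{eq:wibp} and \eqref{eq:etb} gives \eqref{eq:widths}.
Moreover,
\[
  \one_k^\top(\Up_1^+-\Lo_1^+)\ \ge\ \one_k^\top(\Up_1-\Lo_1^+)
  \ \overset{\cOne}{\ge}\ \sqrt{2\pi}\,\epsilon\sum_{j=1}^n\|\A(:,j)\|_2
  \ \ge\ 2\epsilon\sum_{j=1}^n\|\M\A(:,j)\|_2,
\]
where $\cOne$ is \eqref{eq:cond} summed over $j$, multiplied by $\sqrt{2\pi}$,
and rearranged.
\end{proof}

\begin{proposition}
For independent $\A$, $\av$, $\bv$, where $\A$ has i.i.d.\
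$\mathcal N(0,\sigma_1^2)$ entries,
$\av\sim\mathcal N(\mathbf 0,\sigma_2^2\mathbf I)$, and $\bv$ has the law of
$-\bv$, we have $\E[W_{\ETB}]\le\sqrt{2\pi/k}\;\E[W_{\IBP}]$ and
$\E[W_{\ETB}]\le2\,\E[W_g]$.
\end{proposition}

\begin{proof}
Negating $(\A,\bv)$ preserves its law and sends $(\Lo_1,\Up_1)$ to
$(-\Up_1,-\Lo_1)$. Since $t^+-(-t)^+=t$, the values of $\Up_1^+-\Lo_1^+$ before
and after negation add up to $\Up_1-\Lo_1=2\epsilon|\A|\one_n$. Also,
$\E\|\M\A(:,j)\|_2\le\E\|\A(:,j)\|_2\le\sigma_1\sqrt k$ by Jensen's inequality.
Averaging \eqref{eq:widths} therefore gives
\[
  \E[W_{\IBP}]=\mu\epsilon nk\sigma_1\sqrt{2/\pi},\qquad
  \E[W_{\ETB}]\le2\mu\epsilon n\sigma_1\sqrt k,
\]
which proves the first claim.

For the second, let $g'$ be the block with first layer $(-\A,-\bv)$ and the same
second layer as $g$. Then $g(\xt)-g'(\xt)=\av^\top(\A\xt+\bv)$. The range of this
difference on $B$ has width $2\epsilon|\av^\top\A|\one_n$, which is thus at most
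$W_g+W_{g'}$. As $g$ and $g'$ have the same law,
\begin{equation}\label{eq:lower}
  \E[W_g]\ \ge\ \mu\epsilon\sum_{j=1}^n\E\|\A(:,j)\|_2
  \ \ge\ \tfrac12\,\E[W_{\ETB}],
\end{equation}
where the last step uses \eqref{eq:widths}.
\end{proof}

\end{document}
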